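# Sharp convergence rates of the proximal nonlinear conjugate gradient method for strongly convex composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal nonlinear conjugate gradient method of Hamana and Narushima minimizes the sum of a smooth function $g$ and a nonsmooth function $h$. For strongly convex $g$, they bound the distance from the best iterate to the solution by $\mathcal O(1/\sqrt k)$, although one would expect a linear rate. We show that the exponent $1/2$ is optimal, for a range of parameters that contains those of their experiments. For convex $h$, a nonincreasing sequence is a lower bound for the errors on some problem if and only if it is square summable. Moreover, the objective values need not converge to the optimal value. For finite-valued convex $h$, the worst asymptotic rate of the best iterate is exactly $\Theta(1/k)$. These lower bounds hold in dimension four, with condition number at most $60$, and also under exact line search. With the original line search, the rate $1/k$ occurs for the $\ell_1$-norm. Finally, we show that the weakly convex version of the method can converge to a nonstationary point of a strongly convex objective, so its convergence theorems are false as stated.

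## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ f(x):=g(x)+h(x),\tag{1}$$
where $g$ is strongly convex with a Lipschitz continuous gradient. Except in Section 4, $h$ is proper, lower semicontinuous and convex. We write $x^*$ for the minimizer and $f^*=f(x^*)$.

Hamana and Narushima [1] extended the three-term Hestenes–Stiefel (HS) method of Zhang, Zhou and Li [2] to (1) by substituting the forward-backward residual $\eta_k$ for the gradient. They obtained bounds of the form
$$\min_{i\le k}\|\eta_i\|^2,\ \ \min_{i\le k}\|x_i-x^*\|^2\ \le\ C\,\frac{f(x_0)-f^*}{k+1}\tag{2}$$
in [1, Theorems 3 and 4]. The opening of their Section 3 also announces $R$-linear convergence, but no such theorem is proved.

There are good reasons to expect a linear rate. The proximal gradient method has one [3]. For $h=0$, the three-term HS method with exact line search is the Polak–Ribière–Polyak method, which also has one; see Das Gupta et al. [4]. Chen and Yang [5] prove linear convergence for a different proximal method with conjugate momentum. The lower bounds for HS-type and subspace methods in [4, 6] concern smooth problems and the size of the linear factor.

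We show that linear convergence is nevertheless lost. Under Assumption 1 below on the parameters, our contributions are as follows.

- For convex $h$, the errors $\|x_k-x^*\|$ are square summable (Theorem 1). They can dominate any nonincreasing square summable sequence while $f(x_k)-f^*\ge1$ for all $k$, even with exact line search (Theorem 3).
- For finite-valued convex $h$, the best error and the objective gap are $\mathcal O(1/k)$ on each fixed problem (Theorem 1). A polyhedral $h$ attains this rate, even with exact line search (Theorem 3).
- With the original line search, the $\ell_1$-norm attains the rate $1/k$. It also attains (2), up to a constant factor, at any prescribed large iteration (Theorem 2).
- For weakly convex $h$, Algorithm 4 of [1], run with the proximal parameter $1/L$, can converge to a nonstationary point (Theorem 4).

The cause of the sublinear rates is that the line search only asks $f$ to decrease by a multiple of $\|\eta_k\|^2$, whereas $f(x_k)-f^*$ can be much larger than $\|\eta_k\|^2$. The methods of [7, 8] search on the forward-backward envelope instead of $f$, and our examples do not concern them.

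We prescribe a trajectory and then fit a function to it. This approach goes back at least to Powell [9], and we use the interpolation theorem of [10], as do [4, 6]. The failure in Theorem 4 is a form of the jamming phenomenon described by Wolfe [11].

Section 2 recalls the method and proves the upper bounds. Section 3 proves the lower bounds, Section 4 treats weakly convex $h$, and Section 5 lists the remaining questions.

## 2 Notation and preliminaries

### 2.1 Notation and interpolation

Let $\mathcal F_{m,L}$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient. Put
$$V_g(x,y)=g(x)-g(y)-\nabla g(y)^\top(x-y),\qquad s_\pm=\max\{\pm s,0\},$$
and let $\mathbf 1$ be the vector of ones.

The following result is [10, Theorem 4] for finite data. Its extension to bounded countable data is [6, Lemma 3.4].

**Proposition 1.** *Let $0<m<L$, and let $(x_i,G_i,v_i)$ be a bounded countable family such that, for all $i,j$,*
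$$v_i-v_j-G_j^\top(x_i-x_j)\ge\frac m2\|x_i-x_j\|^2+\frac{\|G_i-G_j-m(x_i-x_j)\|^2}{2(L-m)}.\tag{3}$$
*Then some $Q\in\mathcal F_{m,L}$ satisfies $Q(x_i)=v_i$ and $\nabla Q(x_i)=G_i$ for all $i$.*

### 2.2 The proximal nonlinear conjugate gradient method

The method has parameters $\mu_{-1},\hat\nu>0$, $\kappa,\theta,\tau,\bar t,\delta\in(0,1)$ and $T>\delta$. It starts from $x_0\in\operatorname{dom}f$.

**Algorithm A** (Algorithm 3 of [1]). For $k=0,1,\dots$:

**Step 1.** Take the largest $\mu_k\in\{\mu_{k-1}\kappa^i:i\ge0\}$ for which $x_k^+=\operatorname{prox}_{\mu_kh}(x_k-\mu_k\nabla g(x_k))$ satisfies
$$V_g(x_k^+,x_k)\le\|x_k^+-x_k\|^2/(2\mu_k).\tag{4}$$
Set $\eta_k=(x_k-x_k^+)/\mu_k$, and stop if $\eta_k=0$.

**Step 2.** Set $d_0=-\eta_0$. For $k\ge1$, put $y=\eta_k-\eta_{k-1}$, $s=x_k-x_{k-1}$ and
$$d_k=-\eta_k+\frac{(\eta_k^\top y)\,d_{k-1}-(\eta_k^\top d_{k-1})\,y}{d_{k-1}^\top(y+\nu_ks)}.\tag{5}$$
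Here $\nu_k=0$ if $s^\top y\ge\hat\nu\|s\|^2$, and $\nu_k=(s^\top y)_-/\|s\|^2+\hat\nu$ otherwise.

**Step 3.** Find the largest $t\in\{\theta^i:i\ge0\}$ with $t>\bar t$ and
$$t\nabla g(x_k)^\top d_k+h(x_k+td_k)-h(x_k)\le-tT\|\eta_k\|^2.\tag{6}$$
If there is none, *switch*: set $d_k=-\eta_k$ and $x_{k+1}=x_k^+$, and skip Step 4.

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$ with the largest $\alpha_k\in\{t\tau^i:i\ge0\}$ such that
$$f(x_k+\alpha_kd_k)\le f(x_k)-\delta\alpha_k\|\eta_k\|^2.\tag{7}$$

By **Algorithm E** we mean the same method with exact minimization of $f(x_k+\alpha d_k)$ over $\alpha$ in Step 4.

We denote the right-hand side of (5) with $\nu_k=0$ by $\mathcal H(\eta_k,\eta_{k-1},d_{k-1})$. The map $\mathcal H$ is homogeneous of degree one, commutes with orthogonal maps, and satisfies
$$\eta'^\top\mathcal H(\eta',\eta,d)=-\|\eta'\|^2.\tag{8}$$

We use two further invariances. Moving a linear term from $g$ to $h$ does not change the iterates. Replacing $(g,h,x_0)$ by $(s^2g(\cdot/s),s^2h(\cdot/s),sx_0)$ multiplies all iterates and residuals by $s>0$ and preserves $\mathcal F_{m,L}$. We call the latter operation *rescaling*.

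**Assumption 1.** The parameters satisfy $\mu_{-1}\le1$, $\hat\nu\le1/2$, $\delta\le1/3$ and $T<1$.

The values in [1, Section 5.1] are $1$, $10^{-8}$, $10^{-4}$ and $10^{-3}$, respectively.

### 2.3 Upper bounds

**Theorem 1.** *Let $g\in\mathcal F_{m,L}$ with $m>0$, let $h$ be convex, and let $\{x_k\}$ be an infinite sequence generated by Algorithm A or E.*

(i) *We have $\sum_k\|x_k-x^*\|^2<\infty$.*

(ii) *If $h$ is finite-valued, then $f(x_k)-f^*=\mathcal O(1/k)$ and $\min_{i\le k}\|x_i-x^*\|=\mathcal O(1/k)$, with constants depending on the problem and the parameters.*

*Proof.* Inequality (4) holds whenever $\mu_k\le1/L$, so $\mu_k$ is eventually a constant $\mu$. By [1, Lemmas 3–7 and (34)], there is $\bar c>0$ such that, for large $k$,
$$f(x_{k+1})\le f(x_k)-\bar c\|\eta_k\|^2.\tag{9}$$
This also holds for Algorithm E. Indeed, the bound $\|d_k\|\le P\|\eta_k\|$ of [1, Lemma 4] is valid for any positive step sizes, and the exact step decreases $f$ at least as much as the step chosen by (7).

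The vector $\eta_k-\nabla g(x_k)+\nabla g(x_k^+)$ lies in $\partial f(x_k^+)$ and has norm at most $(1+\mu L)\|\eta_k\|$. Strong convexity therefore gives
$$\|x_k-x^*\|\le\big(\mu+(1+\mu L)/m\big)\|\eta_k\|.\tag{10}$$
Summing (9) proves (i), which is implicit in [1].

In case (ii), $f$ is Lipschitz on bounded sets, so $F_k:=f(x_k)-f^*=\mathcal O(\|\eta_k\|)$ by (10). Then (9) gives $F_{k+1}\le F_k-cF_k^2$ for some $c>0$, and hence $F_k=\mathcal O(1/k)$. Finally, $\bar c\sum_{i=k}^{2k}\|\eta_i\|^2\le F_k$, so $\min_{i\le2k}\|\eta_i\|=\mathcal O(1/k)$ with the minimum taken over $i\ge k$. Now apply (10). ∎

## 3 Lower bounds for convex $h$

A scalar example shows the mechanism. Take $g(x)=Lx^2/2$ with $L=2-1/N$, $h(x)=2N|x|$, $\mu_{-1}=1/L$ and $x_0=1$, where $N\ge2$. The decrease of $h$ alone pays for (7), so Algorithm A accepts unit steps and $x_{k+1}=-(1-1/N)x_k$.

This sequence is slow for $N$ iterations. However, it still converges linearly, and an exact line search would solve the problem in one step. We remove both defects by attaching a few coordinates of small amplitude to a similar oscillation.

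Throughout this section Assumption 1 holds, and $\underline\mu=\min\{\mu_{-1},\kappa/20\}$. For $g\in\mathcal F_{1/3,20}$, we have $\underline\mu\le\mu_k\le1$ for all $k$.

### 3.1 Construction of the smooth term

Fix $\omega>0$, sufficiently small in terms of $\underline\mu$. Let $r_k\downarrow0$ with $r_0=1$, and put $\Delta_k=r_k-r_{k+1}$ and $q_k=r_{k+1}/r_k$. We call $\{r_k\}$ *regular* if $\Delta_k>0$ and
$$1-\omega\le\Delta_{k+1}/\Delta_k\le(1-\omega)^{-1}\qquad(k\ge0).$$
Since $r_k=\sum_{i\ge k}\Delta_i$, regularity implies $1-q_k=\Delta_k/r_k\le\omega$. For example, $r_k=N/(k+N)$ is regular for $N\ge2/\omega$, and it satisfies
$$N\Delta_k=r_kr_{k+1}\ge r_k^2/2.\tag{11}$$

Let $n\in\{2,3\}$ and write $x=(\xi,p)\in\mathbb R\times\mathbb R^n$. Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$, with indices read modulo $n$. Define $Se_j=e_{j+1}$ and $U(\xi,p)=(-\xi,Sp)$.

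Choose vectors $w_k\in\mathbb R^n$ with
$$\|w_k-e_0\|\le2\omega,\qquad\|w_{k+1}-w_k\|\le2\omega\Delta_k/r_k.\tag{12}$$
For $0<\varepsilon\le\omega$, the prescribed points and directions are
$$X_k=r_kU^k(1,\varepsilon w_k),\qquad D_k=X_{k+1}-X_k=r_kU^k(-1-q_k,\varepsilon u_k),$$
where $u_k=q_kSw_{k+1}-w_k$.

The number $\varepsilon$ is always chosen last. In the proofs of this section, the constants in $\mathcal O(\cdot)$ are absolute, and $o(1)$ refers to $\varepsilon\to0$ with all other data fixed.

Put $\bar u=e_1-e_0$ and
$$\bar b=(1,-1)\quad(n=2),\qquad\bar b=\tfrac1{13}(14,-10,-4)\quad(n=3).$$
In both cases, $3S\bar b-\bar b=2(\bar u-S\bar u)$.

First, we find residuals for which the HS formula produces the directions $D_k$.

**Lemma 1.** *Let $\{r_k\}$ be regular, let (12) hold, and let $\|b_0-\bar b\|\le1$. There are vectors $G_k=r_kU^k(A_k,\varepsilon b_k)$ such that*
$$G_k^\top D_k=-\|G_k\|^2,\qquad\mathcal H(G_{k+1},G_k,D_k)=D_{k+1},\tag{13}$$
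$$A_k=1+q_k+\mathcal O(\varepsilon^2),\qquad b_k=\bar b+3^{-k}S^{-k}(b_0-\bar b)+\mathcal O(\omega).\tag{14}$$
*Moreover, for a particular initial vector $\tilde b_0=\bar b+\mathcal O(\omega)$, the corresponding sequence satisfies*
$$|\tilde A_{k+1}-\tilde A_k|+\|\tilde b_{k+1}-\tilde b_k\|=\mathcal O(\omega\Delta_k/r_k),\qquad\|G_k-\tilde G_k\|=\mathcal O(\varepsilon2^{-k}).\tag{15}$$

*Proof.* The first equation in (13) reads
$$A_k^2-(1+q_k)A_k+\varepsilon^2b_k^\top(b_k+u_k)=0.\tag{16}$$
We define $A_k$ as its root near $2$. This root is a smooth function of $(b_k,q_k,u_k,\varepsilon)$ and satisfies the first part of (14).

Drop the index $k$ and mark the index $k+1$ by a prime. The second equation in (13) becomes
$$\mathcal H\big(qU(A',\varepsilon b'),\,(A,\varepsilon b),\,(-1-q,\varepsilon u)\big)=qU(-1-q',\varepsilon u').$$
Divide its last $n$ components by $\varepsilon$. The resulting system is smooth in $(A',b',b)$ and in the parameter $\pi=(q,q',u,u',\varepsilon)$, also at $\varepsilon=0$. At $\bar\pi=(1,1,\bar u,\bar u,0)$, it is
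$$A'=2,\qquad-Sb'+\frac{A'}2\,\bar u-\frac{A'}{A'+2}(Sb'-b)=S\bar u.$$
Its Jacobian in $(A',b')$ is block triangular and invertible, and its solution is $b'=\bar b+\frac13S^{-1}(b-\bar b)$.

Apply the implicit function theorem on the compact ball $\|b-\bar b\|\le1$. For $\pi$ near $\bar\pi$, it gives a smooth solution $b'=\Phi(b,\pi)$, and $\Phi(\cdot,\pi)$ is a $\frac12$-contraction of this ball into itself. By (8), the accompanying $A'$ is the root of (16) at the next index.

Regularity and (12) give $\pi_k=\bar\pi+\mathcal O(\omega)$ and $\pi_{k+1}-\pi_k=\mathcal O(\omega\Delta_k/r_k)$. Setting $b_{k+1}=\Phi(b_k,\pi_k)$ therefore proves (13) and (14).

Let $\tilde b_0$ be the fixed point of $\Phi(\cdot,\pi_0)$. Then $\tilde b_1=\tilde b_0=\bar b+\mathcal O(\omega)$, and
$$\|\tilde b_{k+2}-\tilde b_{k+1}\|\le\tfrac12\|\tilde b_{k+1}-\tilde b_k\|+\mathcal O(\omega\Delta_k/r_k).$$
Consecutive values of $\Delta_k/r_k$ have ratio $1+\mathcal O(\omega)$, so the first estimate in (15) follows by induction and (16). The second follows from $\|b_k-\tilde b_k\|\le2^{1-k}$. ∎

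Next, we realize these vectors as gradients.

**Lemma 2.** *In the setting of Lemma 1, fix $\sigma\in[1/2,1]$. For small $\varepsilon$, there is $g\in\mathcal F_{1/3,20}$ with $\nabla g(0)=0$ and $\nabla g(X_k)=G_k$ for all $k\ge0$. It has the form*
$$g(\xi,p)=\varphi(\xi)+\varepsilon^2Q(p/\varepsilon)+g_1(\xi,p),\tag{17}$$
*where $Q\in\mathcal F_{1/2,19}$, $\nabla Q(0)=0$, $\nabla g_1(0)=0$, and $\nabla g_1$ has Lipschitz constant $o(1)$. The function $\varphi$ is even, $\varphi'(1)=1+r_1+o(1)$, and, almost everywhere, $\varphi''=2+\mathcal O(\omega)$ on $[-1,1]$ and $\varphi''=\sigma$ outside.*

*Proof.* Define piecewise linear functions $A(r)$, $b(r)$ and $w(r)$ on $[0,1]$ that vanish at $0$ and take the values $r_k\tilde A_k$, $r_k\tilde b_k$ and $r_kw_k$ at $r_k$. By (12), (14) and (15), their derivatives satisfy
$$\dot A=2+\mathcal O(\omega),\qquad\dot b=\bar b+\mathcal O(\omega),\qquad\dot w=e_0+\mathcal O(\omega).$$
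Let $\varphi'$ be odd, equal to $A$ on $[0,1]$, and continued with slope $\sigma$.

To construct $Q$, consider the data
$$\Big(S^jw(r),\ S^jb(r),\ \int_0^rb^\top\dot w\Big),\qquad0\le j<n,\quad r\in\{0,r_0,r_1,\dots\}.$$
Write $\beta=e_0^\top\bar b\ge1$, and take two data with parameters $r$ and $r'$. We estimate the left-hand side of (3).

If they have the same $j$, it is the integral of $\dot b(s)^\top\dot w(s')$ over a triangle of area $(r-r')^2/2$. It thus equals $(\beta+\mathcal O(\omega))(r-r')^2/2$.

If they have different $j$, it equals
$$\big(\beta/2+\mathcal O(\omega)\big)(r^2+r'^2)-rr'\,e_i^\top\bar b$$
for some $i\not\equiv0\pmod n$, and $e_i^\top\bar b<0$.

Let $\ell$ be the distance between the two points. In both cases, the left-hand side of (3) is at least $(\frac12-\mathcal O(\omega))\ell^2$. Since $\|\bar b\|\le\sqrt2$, the two gradients differ by at most $(2+\mathcal O(\omega))\ell$. For $m=1/2$ and $L=19$, the right-hand side of (3) is therefore at most $(1/4+2.6^2/37)\ell^2<0.44\,\ell^2$. Proposition 1 yields $Q$.

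The sum of the first two terms of (17) belongs to $\mathcal F_{1/2,19}$ and has gradient $\tilde G_k$ at $X_k$. To correct these gradients, fix a smooth function $\chi$ that equals $1$ near the origin and is supported in the ball of radius $1/2$. Put
$$g_1(x)=\sum_{k\ge0}(G_k-\tilde G_k)^\top(x-X_k)\,\chi\Big(\frac{x-X_k}{\Delta_k}\Big).$$
The support of the $k$th term contains neither the origin nor any other $X_j$. Its Hessian is $\mathcal O(\varepsilon2^{-k}/\Delta_k)$. Since $\Delta_k\ge(1-\omega)^k\Delta_0$, these bounds sum to $\mathcal O(\varepsilon/\Delta_0)=o(1)$. ∎

The next lemma states what is needed from the nonsmooth term.

**Lemma 3.** *Let $g$ have the properties in Lemma 2, with $\varepsilon$ small. Let $h\ge0$ be lower semicontinuous and convex, and suppose that:*

(a) *$h$ vanishes on $[-r_1,r_1]\times\{0\}$, and at $X_k-\mu G_k$ for all $k\ge0$ and $\mu\in[\underline\mu,3/4]$;*

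(b) *the values $E_k=h(X_k)$ are finite, and $E_k-E_{k+1}\ge10r_k^2$.*

*Then $x^*=0$, and Step 1 at $X_k$ returns $\mu\in[\underline\mu,3/4]$ and the residual $G_k$. Once Algorithm A is at $X_0$ with direction $D_0$, it visits $X_1,X_2,\dots$ with unit steps and never switches.*

*Proof.* Both $g$ and $h$ are minimal at the origin, so $x^*=0$.

Consider a trial value $\mu\in(3/4,1]$ at $X_k$, and put $v=X_k-\mu G_k$ and $x^+=\operatorname{prox}_{\mu h}(v)$. By (14), $v$ is within $\mathcal O(\varepsilon r_k)$ of
$$z=\big((-1)^k[(1-\mu)r_k-\mu r_{k+1}],\,0\big)\in[-r_1,r_1]\times\{0\}.$$
Since $z$ minimizes $h$, we have $\|x^+-v\|\le\|z-v\|$. Thus $x^+=z+\mathcal O(\varepsilon r_k)$, and (17) gives
$$V_g(x^+,X_k)\ge(1-\mathcal O(\omega)-o(1))\|x^+-X_k\|^2.$$
This violates (4), because $1/(2\mu)<2/3$. Hence the accepted $\mu$ lies in $[\underline\mu,3/4]$. For such $\mu$, the point $v$ minimizes $h$ by (a), so $x^+=v$ and the residual is $G_k$.

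By (14),
$$0<G_{k+1}^\top D_k\le5r_k^2,\qquad\tfrac12\|D_k\|^2\le\|G_k\|^2\le5r_k^2.\tag{18}$$
At $t=1$, the left-hand side of (6) is $-\|G_k\|^2+E_{k+1}-E_k$, so (6) holds. Convexity of $g$ gives
$$f(X_{k+1})-f(X_k)\le G_{k+1}^\top D_k-10r_k^2\le-\|G_k\|^2,$$
so the unit step satisfies (7).

Finally, $D_k^\top(G_{k+1}-G_k)\ge\|G_k\|^2\ge\hat\nu\|D_k\|^2$. The correction in (5) is therefore zero, and the next direction is $D_{k+1}$ by (13). ∎

### 3.2 The $\ell_1$-norm

**Theorem 2.** *Suppose Assumption 1 holds. There is $N_0$, depending only on the parameters, with the following property. For every $\lambda>0$ and every integer $N\ge N_0$, there are $g\in\mathcal F_{1/3,20}$ on $\mathbb R^3$ and $x_0$ such that Algorithm A with $h=\lambda\|\cdot\|_1$ takes only unit steps, never switches, and satisfies:*

(i) *$\|x_k-x^*\|=\Theta(1/k)$ and $f(x_k)-f^*=\Theta(1/k)$ as $k\to\infty$;*

(ii) *for all $k\le N$,*
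$$\min\{\|x_k-x^*\|^2,\|\eta_k\|^2\}\ge\frac{f(x_0)-f^*}{100N}.$$

*Proof.* Take $n=2$, $r_k=N/(k+N)$ with $N\ge2/\omega$, $w_k=(1,-\omega)$ and $b_0=-u_0$. Then (16) gives $A_0=1+q_0$, so $D_0=-G_0$ is the initial direction of the algorithm at $x_0=X_0$. Also $b_0=\bar b+\mathcal O(\omega)$, so $b_k=\bar b+\mathcal O(\omega)$ for all $k$.

Let $g$ be given by Lemma 2, and set
$$h(\xi,p)=\frac{20N}{\varepsilon\omega}\big[(\xi+2)_-+(e_0^\top p)_-+(e_1^\top p)_-\big].$$
For $\mu\in[\underline\mu,3/4]$, the vector $w_k-\mu b_k=(1-\mu,\mu)+\mathcal O(\omega)$ is nonnegative, and the first coordinate of $X_k-\mu G_k$ lies in $[-1,1]$. This proves condition (a) of Lemma 3. Since $E_k=20Nr_k$, condition (b) follows from (11).

Therefore $x_k=X_k$ for all $k$, which gives (i). For $k\le N$, both $\|x_k\|$ and $\|\eta_k\|$ are at least $r_k\ge1/2$. On the other hand,
$$f(x_0)-f^*\le20N+10\|X_0\|^2\le25N.$$
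This gives (ii).

Since $2s_-=|s|-s$, a translation of $\xi$ and the transfer of a linear term to $g$ turn $h$ into a multiple of the $\ell_1$-norm. Rescaling makes this multiple equal to $\lambda$. These operations preserve (i) and (ii). ∎

### 3.3 Exact line search and arbitrary square summable errors

In Theorem 2, each step crosses the set where $h$ is minimal, so an exact line search would not follow the trajectory. We now let the small coordinates travel around a triangle. The function $h$ will be affine along each step and will have a kink at its end, while the forward-backward points fall inside the triangle.

Take $n=3$, a regular sequence $\{r_k\}$, $w_k=e_0+\omega r_k\mathbf 1$ and $b_0=\bar b-\frac13\mathbf 1$. The hypotheses of Lemma 1 hold, and
$$X_k=((-1)^kr_k,\varepsilon P_k),\qquad P_k=r_ke_k+\omega r_k^2\mathbf 1.$$
Put $\Lambda=10/\underline\mu$, assume $4\Lambda\omega\le1$, and define the cone
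$$\mathcal C=\{P\in\mathbb R^3:\ \Lambda e_j^\top P\ge\mathbf 1^\top P\ \text{ for }j=0,1,2\}.$$
Summing the three inequalities shows that $\mathbf 1^\top P\ge0$ on $\mathcal C$.

**Lemma 4.** *Let $E_k>0$ satisfy $E_k-E_{k+1}\ge10r_k^2$. Suppose that affine functions $\ell_k$ on $\mathbb R^3$, $k\ge0$, satisfy $\ell_k\le0$ on $\mathcal C$ and*
$$\ell_k(P_k)=E_k,\quad\ell_k(P_{k+1})=E_{k+1},\quad\ell_{k+1}(P_k)\le0,\quad\ell_k(P_j)\le E_j\ \ (j\ge0).\tag{19}$$
*Put $B=E_0/\Delta_0$ and*
$$h(\xi,p)=\max\Big\{0,\ B(\xi-r_1),\ \sup_k\ell_k(p/\varepsilon)\Big\}.$$
*For small $\varepsilon$, there are $g\in\mathcal F_{1/3,20}$ and a starting point $X_{-1}$ from which Algorithms A and E both generate $X_{-1},X_0,X_1,\dots$, with unit steps and no switch. Moreover, $x^*=0$, and for $k\ge0$ we have $h(X_k)=E_k$ and the residual at $X_k$ is $G_k$.*

*Proof.* **The steps from $X_0$ onward.** By (19) and the choice of $B$, we have $h(X_k)=E_k$. For $\mu\in[\underline\mu,3/4]$, (14) gives
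$$w_k-\mu b_k=\Big(1-\frac{14\mu}{13},\frac{10\mu}{13},\frac{4\mu}{13}\Big)+\mu3^{-k-1}\mathbf 1+\mathcal O(\omega).\tag{20}$$
The entries of this vector are at least $\underline\mu/4$, and their sum lies in $[1/2,2]$. Hence $r_kS^k(w_k-\mu b_k)\in\mathcal C$.

The first coordinate of $X_k-\mu G_k$ has modulus $r_k|1-\mu A_k|\le1-\underline\mu\le r_1$. Thus $h$ satisfies the hypotheses of Lemma 3.

The affine minorants of $h$ given by $\ell_k$ and $\ell_{k+1}$ are both tight at $X_{k+1}$. So the convex function $\alpha\mapsto f(X_k+\alpha D_k)$ has the following two subgradients at $\alpha=1$:
$$G_{k+1}^\top D_k+E_{k+1}-E_k<0,\qquad G_{k+1}^\top D_k+E_{k+1}-\ell_{k+1}(P_k)>0.$$
The signs follow from (18) and (19). Hence $\alpha=1$ is its unique minimizer.

**Choice of the starting point.** It remains to reach $X_0$ with direction $D_0$. Put $Z=D_0+G_0$. Then $Z\perp G_0$ by (13), and $Z=\mathcal O(\varepsilon)$.

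For a large constant $c$ and small $\varepsilon$, define $M>1$ by
$$M(M-1)=c-c^2\|Z\|^2/\|G_0\|^2,$$
and set
$$D_{-1}=-MG_0+cZ,\qquad X_{-1}=X_0-D_{-1}.$$
For $y=G_0+D_{-1}$, direct computation gives
$$D_{-1}^\top y=c\|G_0\|^2,\qquad\|D_{-1}\|^2=(c+M)\|G_0\|^2,$$
$$(G_0^\top y)D_{-1}-(G_0^\top D_{-1})y=c\|G_0\|^2Z.$$
Since $M\le1+\sqrt c\le c$, we obtain
$$D_{-1}^\top y\ge\hat\nu\|D_{-1}\|^2,\qquad\mathcal H(G_0,-D_{-1},D_{-1})=D_0.\tag{21}$$

The last three coordinates of $X_{-1}$ are $\varepsilon P_{-1}$, where
$$P_{-1}=P_0+Mb_0+cv,\qquad v=-(u_0+b_0)=\tfrac1{39}(10,4,25)+\mathcal O(\omega).$$
The vector $v$ lies in the interior of $\mathcal C$. The linear part of $\ell_0$ is nonzero and nonpositive on $\mathcal C$, so it is negative at $v$. As $M=\mathcal O(\sqrt c)$, for large $c$ and all small $\varepsilon$ we have
$$P_{-1}\in\mathcal C,\qquad-\ell_0(P_{-1})>M\|G_0\|^2.\tag{22}$$

As $\varepsilon\to0$, the point $X_{-1}$ tends to $(1+R,0)$, where $R\to\infty$ as $c\to\infty$. Fix $c$ so large that (22) holds and
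$$\sigma:=(R-B-1-r_1)/R\in[1/2,1).$$
Apply Lemma 2 with this $\sigma$. Then $\nabla g(X_{-1})=(R-B,0)+o(1)$ and $-D_{-1}=(R,0)+o(1)$. Adding to $g_1$ one more cutoff term, supported within distance $1/2$ of $X_{-1}$, we can arrange that
$$\nabla g(X_{-1})=-D_{-1}-(B,0).\tag{23}$$
This term has Hessian $o(1)$, so all conclusions of Lemma 2 remain valid.

**The first step.** On the segment $[X_{-1},X_0]$ we have $h=B(\xi-r_1)$, because this affine function dominates the other pieces at both endpoints. Thus $(B,0)\in\partial h$ along the segment.

By (23), the forward-backward point at $X_{-1}$ is $X_{-1}+\mu D_{-1}$ for every $\mu\le1$. The first residual is therefore $-D_{-1}$, and the first direction is $D_{-1}$.

At $t=1$, the left-hand side of (6) equals $-\|D_{-1}\|^2$. Furthermore,
$$f(X_0)-f(X_{-1})=-\|D_{-1}\|^2+V_g(X_0,X_{-1})=-\big(1-\tfrac\sigma2+o(1)\big)\|D_{-1}\|^2.$$
So Algorithm A accepts the unit step.

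The minorants $B(\xi-r_1)$ and $\ell_0$ are both tight at $X_0$. They give the following subgradients of $\alpha\mapsto f(X_{-1}+\alpha D_{-1})$ at $\alpha=1$:
$$-M\|G_0\|^2-B(R+o(1))<0,\qquad-M\|G_0\|^2+E_0-\ell_0(P_{-1})>0.$$
Hence the unit step is also exact. By (21), the next direction is $D_0$. ∎

We now obtain the main result.

**Theorem 3.** *Suppose Assumption 1 holds. In each of the following cases there are $g\in\mathcal F_{1/3,20}$ on $\mathbb R^4$, a proper lower semicontinuous convex $h$, and $x_0$ for which Algorithms A and E generate the same sequence, take only unit steps and never switch.*

(i) *Given any nonincreasing sequence $a_k\ge0$ with $\sum_ka_k^2<\infty$, the problem can be chosen so that, for all $k$,*
$$\min\big\{\|x_k-x^*\|,\ \|x_k^+-x^*\|,\ \|\eta_k\|,\ \operatorname{dist}(0,\partial f(x_k^+))\big\}\ge a_k$$
*and $f(x_k)-f^*\ge1$.*

(ii) *The problem can be chosen so that $h$ is the maximum of five affine functions, and both $\|x_k-x^*\|$ and $f(x_k)-f^*$ are $\Theta(1/k)$.*

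*Proof.* We begin with (ii). Take $r_k=N/(k+N)$ with $N\ge2/\omega$, and put
$$\ell_k(P)=40N\big(\mathbf 1^\top P-\Lambda e_{k+2}^\top P\big),\qquad E_k=40N\big(r_k-(\Lambda-3)\omega r_k^2\big).$$
There are only three distinct functions $\ell_k$, and they are nonpositive on $\mathcal C$. We have $\ell_k(P_j)=E_j$ if $j\not\equiv k+2\pmod3$, and $\ell_k(P_j)<0$ otherwise. This proves (19).

By $4\Lambda\omega\le1$ and (11), $E_k-E_{k+1}\ge20N\Delta_k\ge10r_k^2$. Lemma 4 applies, and (ii) follows because $\|X_k\|$ and $f(X_k)-f^*$ are both of exact order $r_k$.

For (i), we may assume $a_0>0$. Define
$$\hat r_k=\sum_{j\in\mathbb Z}(1-\omega)^{|j|}a_{(k+j)_+}\ge a_k,\qquad r_k=\hat r_k/\hat r_0.$$
The sequence $(a_{(k+j)_+})_{k\ge0}$ has $\ell_2$-norm at most $\|a\|_2+\sqrt{|j|}\,a_0$, so $\sum_kr_k^2<\infty$. Also,
$$\hat r_k-\hat r_{k+1}=\sum_{i\ge0}(1-\omega)^{|i-k|}(a_i-a_{i+1}),$$
so $\{r_k\}$ is regular. Put $E_k=1+10\sum_{i\ge k}r_i^2$.

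To construct $\ell_k$, define $\psi$ by $\psi(r+3\omega r^2)=\omega r^2$ for $r\in[0,1]$. Its derivative is $2\omega r/(1+6\omega r)$, so $\psi$ is strictly convex and $0\le\psi'\le2\omega$. Let $s_j=\mathbf 1^\top P_j$, let $\psi_k$ be the affine function that agrees with $\psi$ at $s_k$ and $s_{k+1}$, and set
$$J_k(P)=e_{k+2}^\top P-\psi_k(\mathbf 1^\top P).$$
Then $J_k(P_k)=J_k(P_{k+1})=0$ and $J_k(0)>0$. For $j\ne k,k+1$,
$$J_k(P_j)\ge\psi(s_j)-\psi_k(s_j)>0.$$
For fixed $k$ these values are bounded away from zero, since they tend to $J_k(0)$. On $\mathcal C$,
$$J_k(P)\ge J_k(0)+(\Lambda^{-1}-2\omega)\mathbf 1^\top P,\qquad\Lambda^{-1}-2\omega>0.$$

Take the affine function of $\mathbf 1^\top P$ with the values $E_k$ and $E_{k+1}$ at $P_k$ and $P_{k+1}$, and subtract a sufficiently large multiple of $J_k$. The resulting $\ell_k$ keeps these two values. It is nonpositive on $\mathcal C$ and at every other $P_j$. Thus Lemma 4 applies.

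The iterates are $x_k=X_{k-1}$, and they satisfy $f(x_k)-f^*\ge h(x_k)\ge1$. For $k\ge1$, (14) and (20) show that $\|x_k\|$, $\|\eta_k\|$ and $\|x_k^+\|$ are at least $\varepsilon r_{k-1}/4$. For $k=0$, all three are at least $1$. Strong convexity gives $\operatorname{dist}(0,\partial f(x_k^+))\ge\|x_k^+\|/3$. Rescaling by a large factor completes the proof. ∎

Theorems 1 and 3 together give the following characterization.

**Corollary 1.** *Suppose Assumption 1 holds, and consider Algorithm A or E. A nonincreasing sequence $a_k\ge0$ satisfies $\min_{i\le k}\|x_i-x^*\|\ge a_k$ for all $k$, for some problem (1) with convex $h$ and some $x_0$, if and only if $\sum_ka_k^2<\infty$.*

For example, one fixed problem has errors at least $1/(\sqrt{k+2}\,\log(k+2))$ for all $k$.

**Remark 1.** Theorems 2 and 3 also apply to the quadratic interpolation variant, Algorithm 3′ of [1], because the first trial step is always accepted.

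## 4 The case where $h$ is weakly convex

Now suppose that $h+\frac\rho2\|\cdot\|^2$ is convex and $\mu_{-1}<1/\rho$. Algorithm 4 of [1], which we call **Algorithm W**, differs from Algorithm A only in Step 4. It takes the largest $\alpha_k\in\{t\tau^i:i\ge0\}$ satisfying both (6) and (7), and switches if there is none.

The threshold $\bar t$ is imposed on $t$ but not on $\alpha_k$. We show that the steps can then be summable. The example uses the minimax concave penalty (MCP)
$$p_{\lambda,c}(s)=\begin{cases}\lambda|s|-s^2/(2c),&|s|\le c\lambda,\\ c\lambda^2/2,&|s|>c\lambda.\end{cases}$$
For $\vartheta\in\{0,1\}$ and $(u,w)\in\mathbb R^2$, let
$$h(u,w)=p_{\lambda,c}(w_-)+\vartheta\,p_{\lambda,c}(w_+).\tag{24}$$
This function is $(1/c)$-weakly convex. It is the usual MCP of $w$ for $\vartheta=1$ and a one-sided MCP for $\vartheta=0$.

**Theorem 4.** *Let $\hat\nu$, $\delta$ and $T$ satisfy Assumption 1, and let $\tau<1/(1+\vartheta)$. There are a quadratic $g\in\mathcal F_{L/4,L}$ on $\mathbb R^2$, a function (24) with $\rho=1/c=L/8$, and $x_0$ such that Algorithm W with $\mu_{-1}=1/L$ converges to a nonstationary point of the strongly convex function $f$. Moreover, $\|\eta_k\|\ge1/2$ for all $k$.*

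*Proof.* Let $g(u,w)=Lu^2/8+Lw^2/2$, and choose $x_0$ with $\nabla g(x_0)=(1,1)$. The point $x-\nabla g(x)/L$ has second coordinate zero, so it minimizes $h$. Hence $\mu_k=1/L$ and $\eta_k=\nabla g(x_k)=:(a_k,b_k)$ at every iterate. We will take $L\ge2$, so that $\nu_k=0$.

**A trajectory with prescribed steps.** Let $\zeta$ be a small positive integer power of $\tau$, let $e\in[0,\zeta]$, and let $j$ be a large integer. Set
$$L=(1-e)\tau^{-j},\qquad\alpha_k=\tau^j\zeta^k.$$
With these steps,
$$\eta_{k+1}=\eta_k+(1-e)\zeta^k\operatorname{diag}(1/4,1)\,d_k.$$
In particular $\eta_1=((3+e)/4,e)$, and the sequences $\{\eta_k\}$ and $\{d_k\}$ do not depend on $j$.

If $d_k$ has slope $s_k$, then (5) becomes
$$-d_{k+1}=(a_{k+1},b_{k+1})+F(s_k)\,(-b_{k+1},a_{k+1}),\qquad F(s)=\frac{3s}{1+4s^2}.$$
We have $s_0=1$ and $F([1/2,1])=[3/5,3/4]$. Let $B_k$ be the second component of $-d_k$. For small $\zeta$, induction gives, for all $k\ge1$,
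$$\eta_k=(3/4,0)+\mathcal O(\zeta),\quad\|d_k\|\le1,\quad s_k\in[1/2,1],\quad B_k\in[2/5,3/5].$$

The limit
$$\lim_kb_k=e-(1-e)\sum_{k\ge1}\zeta^kB_k$$
is continuous in $e$. It is negative at $e=0$ and positive at $e=\zeta$. Choose $e$ so that it vanishes. Then $b_k=(1-e)\sum_{i\ge k}\zeta^iB_i$, and hence, for all $k\ge0$,
$$0<b_k\le1,\qquad b_{k+1}\le2\zeta b_k,\qquad L\alpha_k\le\tfrac52b_k.$$
The trajectory converges, and $a_k\to3/4+\mathcal O(\zeta)$. Its limit thus differs from the origin, which is the only stationary point of $f$.

**The algorithm selects these steps.** Along the step $\alpha_k$, the coordinate $w$ decreases and stays positive. So $h$ does not increase, and (6) holds at $\alpha_k$. Also $L\alpha_k\|d_k\|^2\le\|\eta_k\|^2$, so $g$ decreases by at least $\alpha_k\|\eta_k\|^2/2$. Hence (7) holds.

At the trial point $x'=(u',w')=x_k+(\alpha_k/\tau)d_k$, we have $Lw'=b_k-(b_k-b_{k+1})/\tau$. Take $\zeta$ so small that
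$$\gamma:=(1-2\zeta)/\tau-1-\vartheta>0.$$
Then $w'<0$. For $c=8/L$ and $\lambda\ge1/\tau$, using $\|\eta_k\|^2\le2$, we get
$$L\big[\nabla g(x_k)^\top(x'-x_k)+h(x')-h(x_k)\big]\ge\Big(\lambda\gamma-\frac5\tau-\frac1{16\tau^2}\Big)b_k.\tag{25}$$
Fix $\lambda$, independently of $j$, so that the right-hand side is positive. Then $f(x')>f(x_k)$. Since $f$ is convex, every step of size at least $\alpha_k/\tau$ violates (7).

Finally, $0\le h\le4\lambda^2/L$. Choose $j$ so large that $L\ge2$ and $4\lambda^2/L\le(1-T)/4$. Then (6) holds at $t=1$ in every iteration. Algorithm W therefore backtracks from $1$ and accepts exactly $\alpha_k$. ∎

With $\vartheta=0$, Theorem 4 allows every $\tau\in(0,1)$, including the value $1/2$ used in [1]. It contradicts Theorems 2, 3 and 4 of [1] as stated for weakly convex $h$. It does not affect the case of convex $h$.

**Remark 2.** The same trajectory shows that the switch cannot simply be deleted from Algorithm A. Take $\bar t=0$, $\theta=\tau$ and $h=\lambda(u_-+w_-)$. Inequality (25) still holds with $\vartheta=0$, so by convexity Step 3 returns $t=\alpha_k$, which Step 4 accepts. After a linear term is moved to $g$, this is a LASSO problem in two variables.

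**Remark 3.** One additional comparison removes all of the above failures. Suppose that the method also switches whenever its proposed point has a larger objective value than $x_k^+$, as in the safeguard of Li and Lin [12]. Let $g\in\mathcal F_{m,L}$ with $m>\rho\ge0$.

By (4), $f(x_k^+)\le f(x)+\|x-x_k\|^2/(2\mu_k)$ for all $x$. Following the standard argument [13], take $x=x_k+s(x^*-x_k)$ with $s/(1-s)=(m-\rho)\mu_k$. Strong convexity of $f$ then gives
$$f(x_{k+1})-f^*\le\frac{f(x_k)-f^*}{1+(m-\rho)\mu_k}.$$
This is a linear rate, since $\mu_k\ge\min\{\mu_{-1},\kappa/L\}$.

## 5 Concluding remarks

Under Assumption 1, we determined the worst asymptotic rate of the best iterate of the proximal nonlinear conjugate gradient method for strongly convex $g$. For general convex $h$, square summability is the only restriction on this rate. For finite-valued convex $h$, the rate is $1/k$. Exact line search changes neither answer, so a linear rate requires a modification such as that of Remark 3. For weakly convex $h$, a modification is needed even for convergence to a stationary point.

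These are worst-case results, and they are compatible with the good numerical performance reported in [1]. The smooth terms in Theorems 2 and 3 are not quadratic, and the minimizer in Theorem 2 violates strict complementarity. We leave open whether the unmodified method converges linearly on each fixed strongly convex LASSO problem. We also leave open whether, for the $\ell_1$-norm, strict complementarity or exact line search restores a linear rate.
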